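# The Cost of Maximizing the Multi-Class Kernel Margin

Claude

*Autonomous unpublished manuscript*

## Abstract

The M³K algorithm of Cortes, Mohri and Rostamizadeh selects a convex combination of $p$ kernels using its multi-class kernel margin, a quantity that involves every pair of training points. We determine how many pairs must be examined to maximize this margin to within $\epsilon$, when the kernels have diagonal at most one and examining a pair reveals all $p$ of its kernel values. For $c\ge3$ classes, $p\ge2$ and sufficiently small $\epsilon$, the worst-case answer is $c\min\{\sqrt p,1/\epsilon\}/\epsilon^2$, up to a factor $O(\log^4(cp/\epsilon))$. For two classes, $O(\log p/\epsilon^2)$ pairs suffice. The lower bound holds for all adaptive randomized algorithms. It also applies to approximately satisfying the margin constraint of M³K.

## 1. Introduction

Cortes et al. (2013) measure the quality of a kernel by how much more similar a point is, on average, to its own class than to the closest other class. They maximize this *multi-class kernel margin* with a linear program, and they add it as a constraint to a multi-class SVM to obtain M³K. Their generalization bound depends only logarithmically on the number $p$ of base kernels, which they take as a reason to use many. However, the coefficients of their programs are computed from all $m^2$ pairs of sample points. They suggest that a fast implementation in the style of Orabona & Jie (2011) should be possible. We ask how far the number of pairs can be reduced.

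Pairs are a natural unit of cost here. For a family of Gaussian kernels, one distance computation yields all $p$ values of a pair. In the two-stage method of Kumar et al. (2012), the vector of these values is one training example.

The kernel margin is an average of a nonsmooth function of other averages, so maximizing it is a problem of conditional stochastic optimization. For convex problems of this kind, biased stochastic gradient descent uses $O(\epsilon^{-4})$ samples (Hu et al., 2020). Primal-dual methods use $O(n/\epsilon^2)$ samples for $n$ outer terms (Wang & Yang, 2025). Nested sampling of the first kind gives $\widetilde O(c/\epsilon^4)$ pairs for our problem. Multilevel Monte Carlo (Giles, 2008; Rhee & Glynn, 2015) has also been applied to nested objectives (Hu et al., 2021; Şen et al., 2026). These methods do not use positive semi-definiteness, and the lower bounds of Hu et al. (2020) and Wang & Yang (2025) concern other oracle models. Lower bounds on Gram matrix queries are known for single-kernel prediction and clustering (Cesa-Bianchi et al., 2015; Fernandez et al., 2019). We know of none for the kernel margin.

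We prove the following bounds on the worst-case number of pairs, for kernels with diagonal at most one and small $\epsilon$. The tilde hides powers of $\log(cp/\epsilon)$.

| Classes | Base kernels | Pairs |
|---|---|---|
| $c=2$ | $p\ge2$ | $O(\log p/\epsilon^2)$ |
| $c\ge3$ | $2\le p\le\epsilon^{-2}$ | $\widetilde\Theta(c\sqrt p/\epsilon^2)$ |
| $c\ge3$ | $p\ge\epsilon^{-2}$ | $\widetilde\Theta(c/\epsilon^3)$ |

Our algorithm touches only $\widetilde O(c/\epsilon^2)$ points. So with three or more classes, additional kernels cost little in examples, but until $p$ reaches $\epsilon^{-2}$ they cost polynomially in comparisons between examples. For $p\ge\epsilon^{-2}$, positive semi-definiteness saves a factor $1/\epsilon$ over nested sampling and no more, up to logarithms. These results concern optimization of the margin. They do not bound classification error, and we do not analyze the arithmetic cost of our algorithm.

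## 2. Preliminaries

We identify the sample with $[m]=\{1,\dots,m\}$. The labels $y_i\in[c]$ are known, and each class $C(y)$ is non-empty. The Gram matrices $K_1,\dots,K_p$ are positive semi-definite (PSD), with $K_k(i,i)\le1$. Let $\Delta$ be the probability simplex in $\mathbb R^p$. Define $a_y(i)\in[-1,1]^p$ by
$$a_{y,k}(i)=\frac1{|C(y)|}\sum_{j\in C(y)}K_k(i,j).$$
We call $a_y(i)\cdot\mu$ the *score* of class $y$ at $i$. The empirical kernel margin of $\sum_k\mu_kK_k$ is
$$\widehat\gamma(\mu)=\frac1m\sum_{i=1}^m\Big[a_{y_i}(i)\cdot\mu-\max_{y\ne y_i}a_y(i)\cdot\mu\Big].\tag{1}$$
A vector $\mu\in\Delta$ is *$\epsilon$-optimal* if $\widehat\gamma(\mu)\ge\gamma^*-\epsilon$, where $\gamma^*=\max_\Delta\widehat\gamma$. With $L_1$ regularization, M³K optimizes over the set $\{\mu\in\Delta:\widehat\gamma(\mu)\ge\gamma_0\}$.

Throughout, $p\ge2$, $0<\epsilon\le1/2$, and
$$r=\min\{\sqrt p,1/\epsilon\},\qquad L=\log(cp/\epsilon).$$
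The letter $C$ without an argument denotes an absolute constant that may change from line to line.

Besides the usual concentration inequalities, we use three standard facts. Write $\|X\|_{\psi_1}=\inf\{u>0:\mathrm E\,e^{|X|/u}\le2\}$. This is a norm, and it is monotone in $|X|$.

* **(F1)** For a linear function $D$ under a log-concave distribution, $\|D\|_{\psi_1}\le C\,\mathrm E|D|$ (Borell, 1974).
* **(F2)** There is an absolute $\kappa_0>0$ such that $\log\mathrm E\,e^{X-\mathrm EX}\le C\|X\|_{\psi_1}^2$ whenever $\|X\|_{\psi_1}\le\kappa_0$ (Vershynin, 2018, Section 2.7).
* **(F3)** If non-negative measurable functions satisfy $f_3(\frac{x+x'}2)^2\ge f_1(x)f_2(x')$ for all $x,x'$, then $(\int f_3)^2\ge\int f_1\int f_2$ (Prékopa–Leindler).

## 3. Comparison complexity

**Definition 1.** *A* comparison *of $i$ and $j$ returns $(K_1(i,j),\dots,K_p(i,j))$. We denote by $Q(c,p,\epsilon)$ the least $Q$ such that some adaptive randomized algorithm, on every input of any size $m$, makes at most $Q$ comparisons and returns an $\epsilon$-optimal $\mu$ with probability at least $2/3$.*

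In their Rademacher analysis, Cortes et al. (2013, Lemma 2) relax the margin by replacing the closest competing class with the average one. The two agree when $c=2$. The relaxed criterion is cheap to maximize.

**Proposition 1.** *If the maximum in (1) is replaced by the average over $y\ne y_i$, then $O(\log p/\epsilon^2)$ comparisons suffice for every $c$. In particular, $Q(2,p,\epsilon)=O(\log p/\epsilon^2)$.*

*Proof.* The criterion is linear in $\mu$, so a vertex of $\Delta$ maximizes it. Draw $i$, then $y\neq y_i$, $j\in C(y_i)$ and $j'\in C(y)$, all uniformly. For each $k$, the variable $K_k(i,j)-K_k(i,j')\in[-2,2]$ is an unbiased estimate of the value at vertex $k$. By Hoeffding's inequality, $O(\log p/\epsilon^2)$ repetitions estimate all $p$ values to within $\epsilon/2$ with probability at least $2/3$. □

The extra cost established below is therefore due to the use of the closest class.

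## 4. Algorithm

We first show that a subgradient of accuracy $\delta\le1/r$ for one term of (1) costs $\widetilde O(c/(r\delta^2))$ comparisons. We then show that $\widetilde O(\epsilon^{-2})$ subgradients suffice, most of them of accuracy only $1/r$.

### 4.1. Preprocessing

For each class, draw a multiset $C'(y)$ of $n_0=\lceil CL/\epsilon^2\rceil$ independent uniform points of $C(y)$. Replace each $a_y(i)$ by the mean over $C'(y)$. For every $i$, the expected largest error over $y$ and $k$ is at most $\sqrt{2\log(2cp)/n_0}$. By Markov's inequality, with probability at least $0.95$, this changes (1) by at most $\epsilon$ uniformly over $\Delta$.

For the rest of Section 4, $a_y(i)$ denotes the new mean. We minimize the convex function
$$F=\frac1m\sum_{i=1}^m f_i,\qquad f_i(\mu)=\max_{y\ne y_i}\big(a_y(i)-a_{y_i}(i)\big)\cdot\mu\in[-2,2].$$

We use a Nyström approximation (Williams & Seeger, 2001) as a control variate, in the spirit of Oates et al. (2017). Draw $t=\lceil2r(1+\log(20p))\rceil$ independent uniform *landmarks* $i_1,\dots,i_t\in[m]$. Compare them with each other and with every point of every $C'(y)$. This takes $O(crL^2/\epsilon^2)$ comparisons.

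Let $\Phi_k$ be a feature map of $K_k$, and let $\Pi_{k,s}$ project onto the orthogonal complement of $\Phi_k(i_1),\dots,\Phi_k(i_s)$. Define
$$R_k(i,j)=\frac1t\sum_{s=0}^{t-1}\langle\Pi_{k,s}\Phi_k(i),\Pi_{k,s}\Phi_k(j)\rangle,\qquad v_{y,k}(i)=\frac1{n_0}\sum_{j\in C'(y)}R_k(i,j)^2.$$
Then $|R_k|\le1$. The difference $K_k-R_k$ is an average of inner products of projections onto spans of landmarks. Hence, once $i$ has been compared with the landmarks, $(K_k-R_k)(i,j)$ is known for all $k$ and all $j\in\bigcup_yC'(y)$.

**Lemma 1.** *With probability at least $0.95$, for all $k$,*
$$V_k:=\frac1{mc}\sum_{i,y}v_{y,k}(i)\le\frac1r.$$

*Proof.* Fix $k$ and omit it from the notation. Let $\mathrm E_i$ average over $[m]$, and let $\mathrm E_j$ average over the $cn_0$ selected points. Put
$$X_s=\mathrm E_j\big[\|\Pi_s\Phi(j)\|^2-\|\Pi_{s+1}\Phi(j)\|^2\big],\qquad Z_s=\mathrm E_i\mathrm E_j\langle\Pi_s\Phi(i),\Pi_s\Phi(j)\rangle^2.$$
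We have $X_s\ge0$ and $\sum_{s<t}X_s\le1$. Jensen's inequality gives $tV\le\sum_{s<t}Z_s$.

Passing from $\Pi_s$ to $\Pi_{s+1}$ removes the direction of $\Pi_s\Phi(i_{s+1})$, a vector of norm at most one. Thus $X_s\ge\mathrm E_j\langle\Pi_s\Phi(i_{s+1}),\Pi_s\Phi(j)\rangle^2$, and $\mathrm E[X_s\mid i_1,\dots,i_s]\ge Z_s$. Since $e^{-x}\le1-x/2$ on $[0,1]$,
$$\mathrm E[e^{Z_s/2-X_s}\mid i_1,\dots,i_s]\le1.$$
Iterating over $s$ gives $\mathrm E\,e^{tV/2}\le e$. Markov's inequality and a union bound over $k$ complete the proof. □

We condition from now on on the success of both preprocessing steps.

### 4.2. Approximate subgradients

We call $b\in[-2,2]^p$ a *$\delta$-subgradient* of $f_i$ at $\nu\in\Delta$ if
$$b\cdot\mu\le f_i(\mu)\ \text{ for all }\mu\in\Delta,\qquad b\cdot\nu\ge f_i(\nu)-\delta.$$

**Lemma 2.** *Fix $\nu\in\Delta$, $0<\delta\le1/r$ and $\beta\in(0,1)$, and let $B=\log(3cp/\beta)$. For any point $i$ already compared with the landmarks, we can find a $\delta$-subgradient of $f_i$ at $\nu$ with probability at least $1-\beta$. For uniform $i$, the expected number of further comparisons is $O(cB/(r\delta^2))$.*

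*Proof.* For each class $y$, only the means of $R_k(i,\cdot)$ over $C'(y)$ are unknown. We estimate them in two stages.

First compare $i$ with $\lceil8B/\delta\rceil$ independent uniform points of $C'(y)$. Let $\widehat v_{y,k}$ be the average of the observed values of $R_k^2$, and set $w_{y,k}=2\widehat v_{y,k}+\delta$. Then $v_{y,k}(i)\le w_{y,k}$ except with probability $e^{-B}$. This is immediate if $v_{y,k}(i)\le\delta$, and follows from the multiplicative Chernoff bound otherwise.

Next use $n_y=\lceil128B(w_y\cdot\nu)/\delta^2\rceil$ fresh points to form an estimate $\widehat a_y$. Given $v_{y,k}(i)\le w_{y,k}$, Bernstein's inequality shows that, except with probability $2e^{-B}$,
$$|\widehat a_{y,k}-a_{y,k}(i)|\le\rho_{y,k}:=\sqrt{2Bw_{y,k}/n_y}+2B/n_y.$$
All of these bounds hold together with probability at least $1-\beta$. Concavity of the square root and $w_y\cdot\nu\ge\delta$ give $\rho_y\cdot\nu\le\delta/8+\delta/64\le\delta/4$.

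Let $a_y^\pm$ be $\widehat a_y\pm\rho_y$, clipped to $[-1,1]^p$. Then $a_y^-\le a_y(i)\le a_y^+$ coordinatewise, and $(a_y^+-a_y^-)\cdot\nu\le\delta/2$. Choose $y\ne y_i$ to maximize $a_y^-\cdot\nu$. The vector $b=a_y^--a_{y_i}^+$ is a $\delta$-subgradient.

The expected cost for a given $i$ is at most $CB\sum_y(1/\delta+v_y(i)\cdot\nu/\delta^2)$. By Lemma 1, its average over $i$ is at most $CBc(1/\delta+1/(r\delta^2))$. The second term dominates because $\delta\le1/r$. □

### 4.3. Multilevel optimization

Let $\delta_\ell=2^{-\ell}/r$, and let $q\ge0$ be the least integer with $\delta_q\le\epsilon$. Then $\delta_q>\epsilon/2$ and $q=O(L)$. If $q\ge1$, then $r=\sqrt p$.

Multilevel sampling requires small differences between successive levels. Subgradients of a maximum need not have this property, since they can jump. The next lemma replaces the first large jump by a small convex correction. The gain in Jensen's inequality then makes further accuracy unnecessary.

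**Lemma 3.** *Let $P$ be a log-concave distribution on $\Delta$ with mean $\nu$. For $0\le\ell\le q$, let $b_\ell$ be a $\delta_\ell$-subgradient of $f_i$ at $\nu$. There are convex functions $\varphi_1,\dots,\varphi_q$, with $\varphi_\ell$ determined by $P,b_0,\dots,b_\ell$, such that $g(\mu)=b_0\cdot\mu+\sum_\ell\varphi_\ell(\mu)$ satisfies*
$$g\le f_i\text{ on }\Delta,\qquad\mathrm E_Pg\ge f_i(\nu)-\epsilon,\qquad\|\varphi_\ell\|_{\psi_1(P)}\le C\delta_\ell.$$

*Proof.* Put $D_\ell(\mu)=(b_\ell-b_{\ell-1})\cdot\mu$ and $\omega_\ell=\mathrm E_P(D_\ell)_+$. Note that $|D_\ell(\nu)|\le\delta_{\ell-1}$. Let $\ell^*$ be the first $\ell$ with $\omega_\ell>\delta_{\ell-1}$, or infinity if there is none. Define
$$\varphi_\ell=\begin{cases}D_\ell,&\ell<\ell^*,\\(\delta_{\ell-1}/\omega_\ell)(D_\ell)_+,&\ell=\ell^*,\\0,&\ell>\ell^*.\end{cases}$$

If $\ell^*=\infty$, then $g(\mu)=b_q\cdot\mu$ and the first two claims hold. Otherwise, with $\ell=\ell^*$,
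$$g(\mu)\le\max\{b_{\ell-1}\cdot\mu,\ b_\ell\cdot\mu\}\le f_i(\mu),\qquad\mathrm E_Pg=b_{\ell-1}\cdot\nu+\delta_{\ell-1}\ge f_i(\nu).$$

For $\ell\le\ell^*$, we have $|\varphi_\ell|\le|uD_\ell|$ for some $u\in(0,1]$ with $u\omega_\ell\le\delta_{\ell-1}$. Since $\mathrm E_P|uD_\ell|=2u\omega_\ell-uD_\ell(\nu)\le3\delta_{\ell-1}$, the last claim follows from (F1). □

We run exponential weights over $\Delta$, as in Narayanan & Rakhlin (2010), with a strongly log-concave prior. The prior controls the linear term $b_0\cdot\mu$ through the following known estimate (Bobkov & Ledoux, 2000).

**Lemma 4.** *Let $P$ have density proportional to $e^{-U}$ on $\Delta$, where $U(\mu)-p\sum_k\mu_k\log\mu_k$ is convex and bounded. Let $\nu$ be its mean. Then $\log\mathrm E_Pe^{w\cdot(\mu-\nu)}\le\|w\|_\infty^2/p$ for all $w$.*

*Proof.* By Pinsker's inequality,
$$\frac{U(x)+U(x')}2-U\Big(\frac{x+x'}2\Big)\ge\frac p8\|x-x'\|_1^2\ge\frac{w\cdot(x-x')}2-\frac{\|w\|_\infty^2}{2p}.$$
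Hence (F3) gives $\mathrm E_Pe^{w\cdot(\mu-\nu)}\,\mathrm E_Pe^{-w\cdot(\mu-\nu)}\le e^{\|w\|_\infty^2/p}$. The second factor is at least one by Jensen's inequality. □

For a small absolute constant $\kappa>0$, set
$$\eta=\frac{\kappa p\epsilon}{q+1},\qquad T=\Big\lceil\frac{(q+1)\log(p/\epsilon)}{\epsilon^2}\Big\rceil,\qquad\beta=\frac1{20T(q+1)}.$$
Let $P_1$ have density proportional to $\exp(-p\sum_k\mu_k\log\mu_k)$. In round $\tau=1,\dots,T$, the algorithm proceeds as follows.

1. Compute the mean $\nu_\tau$ of $P_\tau$. Draw $i\in[m]$ uniformly and compare it with the landmarks.
2. Independently draw $J\in\{0,\dots,q\}$ with $\Pr[J\ge\ell]=4^{-\ell}$ for $\ell\le q$. Use Lemma 2 to compute $b_0,\dots,b_J$ at $\nu_\tau$, with accuracies $\delta_0,\dots,\delta_J$.
3. Using Lemma 3, form $\widehat g_\tau(\mu)=b_0\cdot\mu+\sum_{\ell=1}^J4^\ell\varphi_\ell(\mu)$. Set $P_{\tau+1}\propto e^{-\eta\widehat g_\tau}P_\tau$.

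The output is $\bar\nu=\frac1T\sum_\tau\nu_\tau$.

**Theorem 1.** *For all $c\ge2$, $p\ge2$ and $0<\epsilon\le1/2$,*
$$Q(c,p,\epsilon)\le C\,\frac{c\min\{\sqrt p,1/\epsilon\}}{\epsilon^2}\log^4\frac{cp}\epsilon.$$
*The algorithm involves only $O(cL^2/\epsilon^2)$ distinct points.*

*Proof.* We analyze an ideal run in which every incorrect answer from Lemma 2 is replaced by an exact subgradient. It coincides with the actual run with probability at least $0.95$. Each $\widehat g_\tau$ is convex, so Lemmas 3 and 4 apply to every $P_\tau$.

*One round.* Write $\widehat g_\tau=b_0\cdot\mu+A$. If $J=0$, then $A=0$. Otherwise $r^2=p$, and
$$\|A\|_{\psi_1}\le C\sum_{\ell=1}^J4^\ell\delta_\ell\le\frac{C2^J}{\sqrt p}\le\frac C{p\delta_q}\le\frac C{p\epsilon}.$$
For small enough $\kappa$, (F2) therefore applies to $-2\eta A$. Combining it with Lemma 4 by the Cauchy–Schwarz inequality gives
$$\log\mathrm E_{P_\tau}e^{-\eta\widehat g_\tau}\le-\eta\,\mathrm E_{P_\tau}\widehat g_\tau+C\eta^24^J/p.\tag{2}$$

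*Accuracy.* Let $\mu^*$ minimize $F$, and let $P^*$ be uniform on $(1-\epsilon)\mu^*+\epsilon\Delta$. Then $\mathrm E_{P^*}F\le F(\mu^*)+4\epsilon$. Relative to the uniform distribution on $\Delta$, the density of $P^*$ is at most $\epsilon^{-p}$ and that of $P_1$ is at least $p^{-p}$. Thus $\mathrm{KL}(P^*\|P_1)\le p\log(p/\epsilon)$. Telescoping and Jensen's inequality yield
$$\sum_\tau\log\mathrm E_{P_\tau}e^{-\eta\widehat g_\tau}=\log\mathrm E_{P_1}e^{-\eta\sum_\tau\widehat g_\tau}\ge-\eta\sum_\tau\mathrm E_{P^*}\widehat g_\tau-p\log(p/\epsilon).\tag{3}$$

For the analysis, generate all of $b_0,\dots,b_q$ independently of $J$. The expectation of $\widehat g_\tau$ over $J$ is then the function $g$ of Lemma 3. Given the past, the expectation of $\mathrm E_{P_\tau}\widehat g_\tau-\mathrm E_{P^*}\widehat g_\tau$ is therefore at least $F(\nu_\tau)-F(\mu^*)-5\epsilon$. Also $\mathrm E\,4^J\le q+1$. By (2), (3) and the convexity of $F$,
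$$\mathrm EF(\bar\nu)-F(\mu^*)\le5\epsilon+\frac{p\log(p/\epsilon)}{\eta T}+\frac{C\eta(q+1)}p\le C\epsilon.$$

*Cost.* Here $B=O(L)$, and $i$ is independent of $\nu_\tau$. The expected cost of a round is at most
$$t+\sum_{\ell=0}^q4^{-\ell}\frac{CcB}{r\delta_\ell^2}=O(crL^2).$$
There are $O(L^2/\epsilon^2)$ rounds. We stop the algorithm if it exceeds twenty times the resulting bound on its expected cost.

By Markov's inequality, the cost and the error each exceed twenty times their bounds with probability at most $0.05$. Adding the two preprocessing failures and the subgradient failures, the output is $C\epsilon$-optimal with probability at least $0.75$. Rescaling $\epsilon$ by a constant proves the bound. At most $cn_0+t+T$ points are involved. □

## 5. Lower bounds

We construct a sample on which maximizing the margin requires learning the biases of order $r^2$ coins. Each bias has order $r\epsilon$, and observing one toss costs order $cr$ comparisons.

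### 5.1. Construction

Let $c\ge3$ and $\epsilon\le\epsilon_0:=1/16000$. We have not optimized constants. Let $s\ge1$ be the largest power of two not exceeding $\min\{\sqrt{p/2},\epsilon_0/\epsilon\}$. Set
$$d=s^2,\qquad\alpha=8000s\epsilon\le1/2.$$
Note that $s=\Omega(r)$ and $2d\le p$.

Let $H$ be a $d\times d$ Hadamard matrix. Let $\chi_1,\dots,\chi_p$ list its columns and their negatives, with repetitions if needed. Put $z(\mu)=\sum_k\mu_k\chi_k$. Since $\|H^{-1}z\|_1\le\|z\|_2$ for all $z$, the image $z(\Delta)$ contains the Euclidean unit ball, and hence the cube $[-1/s,1/s]^d$.

Every class has $n$ points, where $n$ is any power of two with $n\ge\max\{2s,1/(c\epsilon^2)\}$. There are three kinds of class.

* There are $c_1$ *probe* classes, where $c_1$ is the power of two in $(c/6,c/3]$. They contain $N=c_1n>m/6$ probes, and $2d$ divides $N$. Each probe $i$ has a type $u(i)\in[d]$ and a sign $\sigma_i$. Each probe class is split into couples of equal type and opposite sign. Overall, every type has $N/d$ probes.
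* There are $c_2=c-c_1-1\ge c/3$ *anchor* classes, each split into $s$ equal groups. Every group has its own color, giving $M=c_2s$ colors. We write $\lambda_j$ for the color of anchor $j$.
* There is one *reference* class.

All of this is known to the algorithm. The hidden data are drawn as follows. First draw $\theta\in\{\pm1\}^d$ uniformly. Then each probe $i$ receives a uniform color $\lambda_i\in[M]$ and a sign $\zeta_i$ of mean $\alpha\theta_{u(i)}$, all independently given $\theta$.

Let $(o,h)=(0,\frac1{2s})$ if $c_2=1$, and $(o,h)=(\frac1{2s},\frac1{4s})$ otherwise. With $e_1,\dots,e_M$ orthonormal, define three features:

| Point $i$ | $\Psi(i)$ | $\phi_k(i)$ | $\psi(i)$ |
|---|---|---|---|
| probe | $\sigma_i\zeta_ie_{\lambda_i}$ | $\sigma_i\chi_k(u(i))$ | $1$ |
| anchor | $e_{\lambda_i}$ | $-1$ | $3$ |
| reference | $0$ | $1$ | $3+o$ |

Set $K_k(i,i)=1$ and, for $i\ne j$,
$$K_k(i,j)=\tfrac1{16}\big[\langle\Psi(i),\Psi(j)\rangle+\phi_k(i)\phi_k(j)+\psi(i)\psi(j)\big].$$
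The bracket is less than $16$ when $i=j$. So $K_k$ is a Gram matrix plus a non-negative diagonal matrix that does not depend on $k$. In particular, it is PSD.

**Lemma 5.** *We have*
$$\widehat\gamma(\mu)=\Gamma-\frac1{16m}\sum_{\text{probes }i}|z_{u(i)}(\mu)-h\zeta_i|,$$
*where $\Gamma$ does not depend on $\mu$ and is unchanged when the vectors $\Psi(i)$ are permuted within a probe class.*

*Proof.* The mean of $\phi_k$ is $0$ on probe classes, $-1$ on anchor classes and $1$ on the reference class. Hence no score at an anchor or reference point depends on $\mu$. Neither does the score of a probe's own class.

Fix a probe $i$, and write $\xi=\sigma_i\zeta_i$ and $w=\sigma_iz_{u(i)}(\mu)$. After multiplication by $16$, the competing scores are as follows.

* Every other probe class scores at most $2$.
* The reference class scores $3+o+w$.
* The anchor class containing color $\lambda_i$ scores $3-w+\xi/s$, and any other anchor class scores $3-w$. By the choice of $(o,h)$, the largest anchor score is $3+o-w+2h\xi$.

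The larger of the reference score and the best anchor score is $3+o+h\xi+|w-h\xi|$. This exceeds $2$, so it is the maximum in (1). Finally, $|w-h\xi|=|z_{u(i)}(\mu)-h\zeta_i|$. The sum of all remaining terms depends on the hidden data only through the multiset of vectors $\Psi(i)$ in each class. □

Let $\bar\zeta_u$ be the average of $\zeta_i$ over the probes of type $u$. For $|z|\le h$, the average of $|z-h\zeta_i|$ over these probes is $h-z\bar\zeta_u$. Clipping any other $z$ to $[-h,h]$ decreases this average. Since $[-h,h]^d\subseteq z(\Delta)$, all types can be optimized at once, and
$$\gamma^*=\Gamma-\frac{Nh}{16md}\sum_u(1-|\bar\zeta_u|).\tag{4}$$
Let $W(\mu)$ be the fraction of types with both $\theta_u\bar\zeta_u\ge\alpha/2$ and $\theta_uz_u(\mu)\le0$. For each such type, the average exceeds its minimum by at least $h\alpha/2$. Therefore
$$\gamma^*-\widehat\gamma(\mu)\ge\frac N{16m}\cdot\frac{h\alpha}2\,W(\mu)\ge\frac{8000\,\epsilon}{768}W(\mu).\tag{5}$$
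In particular, $\mu$ is not $\epsilon$-optimal if $W(\mu)\ge0.1$.

### 5.2. Lower bound for margin maximization

Hiding random basis vectors in a Gram matrix is a device from earlier kernel lower bounds (Cesa-Bianchi et al., 2015; Fernandez et al., 2019). The count below resembles those for same-cluster queries (Mazumdar & Saha, 2017). In our construction the colors are independent of $\theta$, so only comparisons that find a match can reveal anything about it.

We answer comparisons with a more generous oracle. To *open* a probe is to disclose $(\lambda_i,\zeta_i)$. When $i\neq j$ are compared, the oracle says whether they have the same color, and if so opens any probes among them. It then also opens any probe that has taken part in at least $M/2$ comparisons. These answers determine all the values $K_k(i,j)$.

**Lemma 6.** *For every $\theta$, a deterministic algorithm making at most $Q$ comparisons opens at most $8Q/M$ probes in expectation.*

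*Proof.* The second rule opens at most $2Q/(M/2)=4Q/M$ probes.

Now consider a comparison involving an unopened probe $i$. It has had fewer than $M/2$ earlier partners, none of the same color. Condition on the transcript and on all hidden data except $\lambda_i$. The only constraint on $\lambda_i$ is that it differs from the colors of those partners. It is thus uniform on more than $M/2$ colors, and a match has probability at most $2/M$. A match opens at most two probes, so the first rule opens at most $4Q/M$ in expectation. □

**Theorem 2.** *There is an absolute $\kappa_1>0$ such that, for all $c\ge3$, $p\ge2$ and $0<\epsilon\le\epsilon_0$,*
$$Q(c,p,\epsilon)\ge\kappa_1\frac{c\min\{\sqrt p,1/\epsilon\}}{\epsilon^2}.$$
*This holds already for classes of equal size, kernels with unit diagonal, and a sample size $m$ with $\epsilon^{-2}\le m\le2\max\{cr,\epsilon^{-2}\}$.*

*Proof.* Suppose that
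$$Q\le\frac{Md}{1200\alpha^2}=\frac{c_2s}{1200\cdot8000^2\epsilon^2}.\tag{6}$$
We show that an algorithm making at most $Q$ comparisons succeeds on the random instance with probability less than $0.63$. By conditioning on its random bits, we may assume that it is deterministic. Let $\mu$ be its output. We follow Assouad's method (Tsybakov, 2009, Chapter 2).

Once all colors are fixed, the algorithm and the oracle together form a deterministic procedure that adaptively reads some of the signs $\zeta_i$. Let $\mathbb P_\theta$ be the joint law of the colors and the sequence of signs read. These determine $\mu$. Let $N_u$ count the opened probes of type $u$, and let $\theta^u$ be $\theta$ with coordinate $u$ flipped. By the chain rule and $\alpha\le1/2$,
$$\mathrm{KL}(\mathbb P_\theta\|\mathbb P_{\theta^u})=\alpha\log\frac{1+\alpha}{1-\alpha}\;\mathrm E_\theta N_u\le3\alpha^2\,\mathrm E_\theta N_u.$$
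By Lemma 6, the average of this divergence over $\theta$ and $u$ is at most $24\alpha^2Q/(Md)\le1/50$. By the inequalities of Pinsker and Jensen, the average total variation distance is at most $0.1$. Moreover,
$$\mathbb P_\theta[\theta_uz_u(\mu)\le0]+\mathbb P_{\theta^u}[-\theta_uz_u(\mu)\le0]\ge1-\mathrm{TV}(\mathbb P_\theta,\mathbb P_{\theta^u}).$$
So the expected fraction of types with $\theta_uz_u(\mu)\le0$ is at least $0.45$.

Since $N>1/(6\epsilon^2)$, Chebyshev's inequality gives
$$\Pr[\theta_u\bar\zeta_u<\alpha/2]\le\frac{4d}{N\alpha^2}<0.01.$$
Hence $\mathrm EW(\mu)\ge0.44$. As $W\le1$, we obtain $\Pr[W(\mu)\ge0.1]\ge0.34/0.9>0.37$. By (5), the algorithm fails on this event.

The right side of (6) is $\Omega(cr/\epsilon^2)$. Taking the smallest admissible $n$ gives the stated range for $m$. □

The theorem can also be read in terms of the sample size. If $p\ge\epsilon^{-2}$ and $3\le c\le1/\epsilon$, the hard sample has $m=\Theta(\epsilon^{-2})$ points. Accuracy of order $m^{-1/2}$ then requires $\Omega(cm^{3/2})$ comparisons, which Theorem 1 matches up to logarithmic factors. For $c=\lfloor1/\epsilon\rfloor$, a constant fraction of all $m^2$ pairs is needed. In that regime, the full precomputation of Cortes et al. (2013) examines the optimal number of pairs up to a constant factor.

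### 5.3. Lower bound for M³K

M³K receives a threshold $\gamma_0$ and need not maximize the margin. Knowing a feasible threshold does not reduce the worst-case cost.

**Corollary 1.** *Let $c\ge3$, $p\ge2$ and $0<\epsilon\le\epsilon_0/3$. Suppose that an algorithm, given any input and any feasible $\gamma_0$, returns $\mu\in\Delta$ with $\widehat\gamma(\mu)\ge\gamma_0-\epsilon$ with probability at least $2/3$. Then it makes $\Omega(c\min\{\sqrt p,1/\epsilon\}/\epsilon^2)$ comparisons in the worst case.*

*Proof.* Use the construction with accuracy $3\epsilon$. We find a threshold that does not depend on the hidden data.

Exchange the vectors $\Psi$ within every couple of type $u$. This maps the law of the instance under $\theta$ to its law under $\theta^u$. It negates $\bar\zeta_u$ and preserves $\Gamma$, so by (4) it preserves $\gamma^*$. Thus $\bar\gamma=\mathrm E[\gamma^*\mid\theta]$ does not depend on $\theta$.

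Changing one pair $(\lambda_i,\zeta_i)$ alters only one row and column of each Gram matrix. It therefore changes $\gamma^*$ by at most $4/m+2/n\le4/n$. By the Efron–Stein inequality, $\mathrm{Var}(\gamma^*\mid\theta)\le16N/n^2=16c_1/n$. For large enough $n$, we have $|\gamma^*-\bar\gamma|\le\epsilon$ with probability at least $0.99$.

Run the algorithm with $\gamma_0=\bar\gamma-\epsilon$, stopping it if it exceeds its comparison budget. On the event above, $\gamma_0$ is feasible and every correct answer is $3\epsilon$-optimal. The success probability is thus at least $0.66$. The proof of Theorem 2 applies to every admissible $n$, so the budget must exceed the right side of (6), with $3\epsilon$ in place of $\epsilon$. □

The corollary covers every implementation of $L_1$-regularized M³K that satisfies its constraint to within $\epsilon$, however it treats the SVM objective.

## 6. Conclusion

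For three or more classes and small $\epsilon$, maximizing the kernel margin over convex combinations of $p$ bounded kernels takes $\widetilde\Theta(c\min\{\sqrt p,1/\epsilon\}/\epsilon^2)$ comparisons. The quadratic dependence on the sample size can therefore be removed. A linear dependence on $c$ cannot, nor can a square-root dependence on $p$ when $p\le\epsilon^{-2}$.

If individual values $K_k(i,j)$ are counted instead of pairs, our lower bound still holds, while our upper bound is multiplied by $p$. We leave open the exact complexity in that model, as well as the optimal running time.
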